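\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title[A Short Convergence Proof for the Block Jacobi Method]{A Short Convergence Proof for the Block Jacobi Method under Generalized Serial Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short proof of the theorem of Hari and Begovi\'{c} Kova\v{c} on cyclic and quasi-cyclic block Jacobi methods. Let the symmetric matrix $A$ have $m\geq2$ block-columns, let the pivot strategy be generalized serial, and let the diagonal blocks of all orthogonal transformations have singular values at least $\gamma>0$. Then the off-norm satisfies $S^2(A')\leq(1-\gamma^{(m-1)(m-2)})S^2(A)$, where $A'$ is obtained by $d+1$ sweeps and $d$ is the number of shifts used to construct the strategy. The corresponding bound holds for the block Jacobi operators. The proof rests on one observation: for a column-wise ordering and fixed transformations, the annihilated blocks depend on the initial matrix through a block triangular contraction. Its smallest singular value is bounded by a determinant. It is also shown that three sweeps give the same bound, whatever the value of $d$.
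\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to simplify the proof of the main theorem of Hari and Begovi\'{c} Kova\v{c}~\cite{HB17}. That theorem concerns the block Jacobi method for symmetric matrices under the generalized serial pivot strategies. It says that, if the transformations have uniformly bounded cosines, then a fixed number of sweeps reduces the off-norm by a factor which is less than one and independent of the matrix. It also holds for the block Jacobi operators, and in that form it applies to other Jacobi-type methods.

Forsythe and Henrici~\cite{FH60} proved convergence of the serial element-wise methods when the cosines of the rotation angles stay away from zero. Henrici and Zimmermann~\cite{HZ68} introduced the Jacobi operators and, in the serial case, estimated their norms in terms of a product of cosines; see also Fernando~\cite{Fer89}. Drma\v{c}~\cite{Drm09} treated the serial block method, with singular values of the diagonal blocks in the role of the cosines. Further orderings were covered by Hansen~\cite{Han63}, Nazareth~\cite{Naz75}, and Shroff and Schreiber~\cite{SS89}, and block Jacobi operators were developed by Hari~\cite{Har15}. The generalized serial class of~\cite{HB17} allows an arbitrary order within each block-column and is closed under four operations on orderings.

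The proof in~\cite{HB17} is an induction on the number of block-columns. It splits the off-norm by means of a parameter, unrolls the recurrences for the last block-column, estimates the cross terms, and maximizes a piecewise quadratic function of the parameter. The later proof for complex rotations~\cite{HB21} follows the same plan, and the complex block theory~\cite{BH24} builds on~\cite{HB17}.

None of these steps is needed here. Instead of estimating what remains after a sweep, we collect the blocks that the sweep removes. For a column-wise ordering, and with the transformations fixed, they depend on the initial matrix through a linear map $\cZ$. This map is a block triangular contraction, and its diagonal blocks can be read off from the update formula. A determinant argument then bounds $\cZ$ from below with no reference to its off-diagonal blocks, which are the source of the cross terms. The outcome is
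\[
S^2(A')\leq\big(1-\gamma^{(m-1)(m-2)}\big)S^2(A).
\]
Here $S$ is the off-norm, $m$ is the number of block-columns, $\gamma$ is a lower bound for the singular values of the diagonal blocks of the transformations, and $A'$ is the result of $d+1$ sweeps of a generalized serial strategy constructed with $d$ shifts. We also show that $d+1$ can be replaced by $3$.

Several ingredients are not ours. The operators, and the rules for passing from one ordering to another, come from~\cite{HZ68,Han63,SS89,Har15,HB17}; we reprove what we need. For the serial orderings, constants of the above form go back to~\cite{HZ68,Drm09}. Bounding a product of projections by a determinant is the idea of Meany's inequality~\cite{Mea69}, and no novelty is claimed for the elementary Lemma~\ref{lem:tri}. The contribution is the use of the triangular map $\cZ$, together with the bound on the number of sweeps.

The paper has six sections and an appendix. Section~2 fixes the notation and collects the elementary properties of the operators. Section~3 proves the main theorem, and Section~4 observes that the same proof covers the quasi-cyclic strategies. Section~5 derives the result on Jacobi-type processes, and Section~6 concludes. The Appendix contains two supplementary proofs, on which the main theorem does not depend.

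\section{Basic concepts and notation}

This section describes the method, the pivot strategies and the operators. Matrices are real, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $\smin$ is the smallest singular value.

\subsection{Block Jacobi method}

Let $\pi=(n_1,\ldots,n_m)$, $m\geq2$, be a partition of $n$. A matrix of order $n$ is written $A=(A_{rs})$, with blocks $A_{rs}$ of size $n_r\times n_s$. For $i<j$, its \emph{pivot submatrix} at $(i,j)$ consists of the blocks $A_{ii}$, $A_{ij}$, $A_{ji}$, $A_{jj}$. An \emph{elementary block matrix} with \emph{pivot pair} $(i,j)$ agrees with the identity outside that submatrix. For symmetric $A$, the \emph{block Jacobi method} is the iteration
\begin{equation}\label{method}
A^{(k+1)}=U_k^TA^{(k)}U_k,\quad k\geq0;\qquad A^{(0)}=A,
\end{equation}
where $U_k$ is an orthogonal elementary block matrix which diagonalizes the corresponding pivot submatrix of $A^{(k)}$.

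\subsection{Pivot strategies}\label{sec:strat}

A \emph{pivot sequence} $\cO$ is a finite sequence of pairs $(i,j)$, $1\leq i<j\leq m$, containing every such pair. Its periodic repetition is a \emph{quasi-cyclic strategy}, and one period is a \emph{sweep}. If each pair occurs once, then $\cO$ is an \emph{ordering} and the strategy is \emph{cyclic}. Square brackets denote concatenation, and $\cO^k$ stands for $k$ consecutive copies of $\cO$. We use four operations on pivot sequences:
\begin{itemize}
\item an \emph{admissible transposition} exchanges two adjacent disjoint pairs;
\item \emph{reversal} lists the pairs in the opposite order;
\item a \emph{relabeling} applies one permutation of $\{1,\ldots,m\}$ to all indices, with $(j,i)$ read as $(i,j)$;
\item a \emph{shift} replaces $[\cO_1,\cO_2]$ by $[\cO_2,\cO_1]$.
\end{itemize}

\subsection{Global convergence}

The \emph{off-norm} of a symmetric matrix is given by $S^2(A)=\sum_{p<q}a_{pq}^2$. It does not increase under~\eqref{method}. For $0<\gamma\leq1$, a \emph{$\gamma$-transformation} is an orthogonal elementary block matrix $U$, with pivot pair $(i,j)$, such that
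\[
\smin(U_{ii})\geq\gamma,\qquad\smin(U_{jj})\geq\gamma.
\]
These two singular values coincide, since by orthogonality both have the square $1-\|U_{ij}\|_2^2$. The class $\mathrm{UBCE}_\pi(\varrho)$, $0<\varrho\leq1$, used in~\cite{HB17} is defined by
\begin{equation}\label{ubce}
\smin(U_{ii})\geq\varrho\gamma_{ij},\qquad
\gamma_{ij}=\frac{3}{\sqrt{(4^{n_i}+6n_j-1)(n_j+1)}}.
\end{equation}
Its members are $\gamma$-transformations for $\gamma=\varrho\gamma_\pi$, where $\gamma_\pi=\min_{i\neq j}\gamma_{ij}<1$.

The essential task is to prove $S(A^{(k)})\to0$. The remaining step to convergence of the matrices is the following form of~\cite[Theorem~2.10]{HB17}. For completeness it is proved in the Appendix.

\begin{Proposition}\label{prop:diag}
Suppose that $S(A^{(k)})\to0$ in~\eqref{method}. Then $A^{(k)}$ converges to a diagonal matrix in each of the following cases:
\begin{itemize}
\item[(a)] the diagonalized pivot submatrices always have nonincreasing diagonals, or always have nondecreasing diagonals;
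\item[(b)] the pivot submatrices are diagonalized by a convergent element-wise Jacobi method with angles in $[-\pi/4,\pi/4]$.
\end{itemize}
\end{Proposition}

\subsection{Block Jacobi annihilators and operators}

Let $\mathbf{S}_0$ be the space of symmetric matrices with zero diagonal blocks, with the Frobenius inner product. Let $\Omega$ set all diagonal blocks of a matrix to zero, and let $\cN_{ij}$ set the pivot submatrix at $(i,j)$ to zero. For an orthogonal elementary block matrix $U$ with pivot pair $(i,j)$, the \emph{annihilator} $\cR_{ij}(U)$ is the linear operator on $\mathbf{S}_0$ defined by
\[
\cR_{ij}(U)X=\cN_{ij}(U^TXU).
\]
In~\cite{HB17} it acts on the vector of elements above the diagonal blocks, which gives the same operator norms. For $X'=\cR_{ij}(U)X$ and $r,s\notin\{i,j\}$ we have
\begin{equation}\label{update}
X'_{rs}=X_{rs},\qquad X'_{ri}=X_{ri}U_{ii}+X_{rj}U_{ji},\qquad X'_{rj}=X_{ri}U_{ij}+X_{rj}U_{jj}.
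\end{equation}

\begin{Lemma}\label{lem:ann}
The annihilators have the following properties.
\begin{itemize}
\item[(i)] $\|\cR_{ij}(U)X\|_F^2=\|X\|_F^2-2\|X_{ij}\|_F^2$ for $X\in\mathbf{S}_0$.
\item[(ii)] The adjoint of $\cR_{ij}(U)$ is $\cR_{ij}(U^T)$.
\item[(iii)] Annihilators with disjoint pivot pairs commute.
\item[(iv)] $\cN_{ij}\Omega(U^TAU)=\cR_{ij}(U)\Omega(A)$ for every symmetric $A$.
\end{itemize}
\end{Lemma}

\begin{proof}
The map $\cN_{ij}$ is the orthogonal projection $X\mapsto X-EXE$, where $E$ projects onto the coordinates of the blocks $i$ and $j$. Since $UE=EU$, it commutes with the isometry $X\mapsto U^TXU$. This gives (i) and (ii). For two disjoint pairs, the two matrices $U$ and the two matrices $E$ all commute, which gives (iii). Finally, (iv) is clear for $A\in\mathbf{S}_0$, and both of its sides vanish for block diagonal $A$.
\end{proof}

A \emph{block Jacobi operator} for $\cO$ is a composition of annihilators, one for each term of $\cO$, applied in that order. For fixed $m$ and $\gamma$, let $\nu(\cO)$ be the supremum of the norms of these operators, taken over all partitions with $m$ parts and all choices of $\gamma$-transformations. Annihilators are contractions, so
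\begin{equation}\label{segment}
\nu(\cO)\leq\nu(\cO')\quad\text{if $\cO'$ is a contiguous segment of $\cO$.}
\end{equation}
The next statement corresponds to Propositions~2.20 and~2.21 and Theorem~2.22 of~\cite{HB17}.

\begin{Proposition}\label{prop:ops}
If $\cO$ is obtained from $\cO'$ by the operations of Section~\ref{sec:strat}, of which $d$ are shifts, then $\nu(\cO^{d+1})\leq\nu(\cO')$.
\end{Proposition}

\begin{proof}
For any $k\geq1$, the first three operations on $\cO$ leave $\nu(\cO^k)$ unchanged. For an admissible transposition this is Lemma~\ref{lem:ann}(iii). For reversal it is Lemma~\ref{lem:ann}(ii), since $U^T$ is a $\gamma$-transformation whenever $U$ is. A relabeling permutes block-rows and block-columns simultaneously, which preserves norms and $\gamma$-transformations. Each shift costs at most one more sweep, by~\eqref{segment}, because $[\cO_1,\cO_2]^k$ is a segment of $[\cO_2,\cO_1]^{k+1}$.
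\end{proof}

\section{Generalized serial strategies}

We first bound the operators for the column-wise orderings. Proposition~\ref{prop:ops} then carries the bound to the whole class.

\subsection{The class $\cB_c^{(m)}$}

The class $\cB_c^{(m)}$ consists of the orderings $[C_2,\ldots,C_m]$, where $C_l$ lists the pairs $(1,l),\ldots,(l-1,l)$ in an arbitrary order. The only property of their arrangement that we use is this:
\begin{equation}\label{prec}
\text{every pair that precedes $C_l$ has both indices less than $l$.}
\end{equation}

\begin{Lemma}\label{lem:tri}
Let $Z$ be a linear operator on an orthogonal sum of Euclidean spaces $H_l$. If $\|Z\|_2\leq1$ and $Z$ is block triangular, with nonsingular diagonal blocks $Z_l\colon H_l\to H_l$, then
\[
\smin(Z)\geq\prod_l\smin(Z_l).
\]
\end{Lemma}

\begin{proof}
Write a given vector as $x=\sum_l\xi_le_l$ with unit vectors $e_l\in H_l$, and put $f_l=Z_le_l/\|Z_le_l\|$. Both families $(e_l)$ and $(f_l)$ are orthonormal, so the square matrix $G=(\langle f_k,Ze_l\rangle)$ is a contraction and $\|Zx\|\geq\|G\xi\|\geq\smin(G)\|x\|$. The singular values of $G$ are at most one and their product is $|\det G|$. As $G$ is triangular,
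\[
\smin(G)\geq|\det G|=\prod_l\|Z_le_l\|\geq\prod_l\smin(Z_l).\qedhere
\]
\end{proof}

\begin{Theorem}\label{tm:col}
If $\cO\in\cB_c^{(m)}$, then $\nu(\cO)^2\leq1-\gamma^{(m-1)(m-2)}$.
\end{Theorem}

\begin{proof}
Fix a block Jacobi operator $\cJ$ for $\cO$, built from $\gamma$-transformations, and apply its annihilators in turn to $X\in\mathbf{S}_0$. Define $\cZ X\in\mathbf{S}_0$ by letting its block $(r,l)$, $r<l$, be the pivot block found just before the step $(r,l)$ of $C_l$. The map $\cZ$ is linear, and Lemma~\ref{lem:ann}(i) gives
\begin{equation}\label{energy}
\|\cJ X\|_F^2+\|\cZ X\|_F^2\leq\|X\|_F^2.
\end{equation}
In particular, $\|\cZ\|_2\leq1$. Write $\mathbf{S}_0=H_2\oplus\cdots\oplus H_m$, where the matrices in $H_l$ vanish outside the blocks $(r,l)$ and $(l,r)$, $r<l$. We follow a matrix $X\in H_l$ through the sweep.

By~\eqref{prec}, the steps before $C_l$ find zero pivot blocks and keep the matrix in $H_l$. Hence $\cZ X$ has no component in $H_2,\ldots,H_{l-1}$, so $\cZ$ is block triangular. Moreover, $C_l$ starts from a matrix $Y\in H_l$ with $\|Y\|_F=\|X\|_F$.

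Now fix $r<l$, and consider a step $(i,l)$ of $C_l$ that comes before $(r,l)$. Neither $r$ nor $i$ has yet been a pivot index within $C_l$, so the block $(r,i)$ is still zero. By~\eqref{update}, the step merely multiplies the block $(r,l)$ from the right by $U_{ll}$. There are at most $l-2$ such steps, and therefore
\[
\|(\cZ X)_{rl}\|_F\geq\gamma^{l-2}\|Y_{rl}\|_F.
\]
Squaring and summing over $r<l$ shows that the diagonal block $\cZ_l$ satisfies $\smin(\cZ_l)\geq\gamma^{l-2}$. By Lemma~\ref{lem:tri},
\[
\smin(\cZ)^2\geq\prod_{l=2}^m\gamma^{2(l-2)}=\gamma^{(m-1)(m-2)},
\]
and the assertion follows from~\eqref{energy}.
\end{proof}

\subsection{The class $\cB_{sg}^{(m)}$}

\begin{Definition}\label{def:sg}
An ordering is \emph{generalized serial} if it is obtained from a member of $\cB_c^{(m)}$ by finitely many operations of Section~\ref{sec:strat}. The set of these orderings is denoted by $\cB_{sg}^{(m)}$.
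\end{Definition}

Every generalized serial ordering in the sense of~\cite[Definition~3.7]{HB17} arises in this way, with the same number of shifts. The subclasses called $\cB_{sp}^{(m)}$ and $\cB_{spg}^{(m)}$ there need no shifts. We can now state the main theorem.

\begin{Theorem}\label{tm:main}
Let $\pi$ be a partition of $n$ into $m\geq2$ parts, and let $\cO\in\cB_{sg}^{(m)}$ be obtained with $d$ shifts. Let $0<\gamma\leq1$ and $\eta=1-\gamma^{(m-1)(m-2)}$.
\begin{itemize}
\item[(i)] Any block Jacobi operators $\cJ_1,\ldots,\cJ_{d+1}$ for $\cO$, built from $\gamma$-transformations, satisfy
\[
\|\cJ_1\cJ_2\cdots\cJ_{d+1}\|_2^2\leq\eta.
\]
\item[(ii)] Apply the block Jacobi method defined by $\cO$ to a symmetric matrix $A$, and suppose that all $U_k$ are $\gamma$-transformations. Then the matrix $A'$ obtained after $d+1$ sweeps satisfies
\[
S^2(A')\leq\eta\,S^2(A).
\]
\end{itemize}
\end{Theorem}

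\begin{proof}
Assertion (i) follows from Theorem~\ref{tm:col} and Proposition~\ref{prop:ops}. In (ii), each step makes its pivot block zero, so Lemma~\ref{lem:ann}(iv) reads $\Omega(A^{(k+1)})=\cR_{ij}(U_k)\Omega(A^{(k)})$. Thus $\Omega(A')$ is the image of $\Omega(A)$ under a product as in (i). Every diagonal block of $A'$ is diagonal, since it was diagonalized when it was last changed. Hence
\[
2S^2(A')=\|\Omega(A')\|_F^2\leq\eta\|\Omega(A)\|_F^2\leq2\eta\,S^2(A).\qedhere
\]
\end{proof}

Repeating (ii) gives $S(A^{(k)})\to0$. Under either condition of Proposition~\ref{prop:diag}, the matrices $A^{(k)}$ therefore converge to a diagonal matrix.

The statements in~\cite{HB17} involve two constants, one depending on $\pi$ and $\varrho$, and a larger one depending only on $n$ and $\varrho$. Both can now be written down.

\begin{Corollary}\label{cor:const}
For transformations from $\mathrm{UBCE}_\pi(\varrho)$, Theorem~\ref{tm:main} holds with $\eta=\eta_{\pi,\varrho}$, where
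\[
0\leq\eta_{\pi,\varrho}=1-(\varrho\gamma_\pi)^{(m-1)(m-2)}<\widetilde{\eta}_{n,\varrho}=1-(2^{-n}\varrho)^{n^2}<1.
\]
\end{Corollary}

\begin{proof}
Take $\gamma=\varrho\gamma_\pi$. In~\eqref{ubce} we have $4^{n_i}+6n_j-1<2\cdot4^{n_i}(n_j+1)$ and $(n_j+1)^2\leq4^{n_j}$. Hence $\gamma_\pi>2^{-n}$. Also, $(m-1)(m-2)<n^2$.
\end{proof}

Since $\gamma_\pi$ does not depend on the order of the parts of $\pi$, this gives Theorems~3.1, 3.2, 3.5, 3.6 and 3.8--3.11 of~\cite{HB17}. For the element-wise method with angles in $[-\pi/4,\pi/4]$ one can take $\gamma=1/\sqrt2$, so that $\eta=1-2^{-(n-1)(n-2)/2}$. For $n=3$ and $n=4$ this equals $1/2$ and $7/8$, compared with $3/4$ and $27/28$ in~\cite{HB17}.

\subsection{The number of sweeps}

The number $d+1$ depends on how the ordering was constructed. The following supplement, proved in the Appendix, removes that dependence.

\begin{Proposition}\label{prop:three}
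If a pivot sequence $\cO$ is obtained from $\cO'$ by any number of the operations of Section~\ref{sec:strat}, then $\nu(\cO^3)\leq\nu(\cO')$. Consequently, Theorem~\ref{tm:main} holds with $\min\{d+1,3\}$ in place of $d+1$.
\end{Proposition}

\section{Quasi-cyclic pivot strategies}

We now allow some pairs to be repeated within a sweep. As in~\cite[Section~4]{HB17}, let $\bar{\cB}_c^{(m)}$ consist of the pivot sequences
\[
[C_2,C_3,D_3,C_4,D_4,\ldots,C_m,D_m],
\]
where $C_l$ is as before and $D_l$ is any finite, possibly empty, sequence of pairs with both indices at most $l$. Let $\bar{\cB}_{sg}^{(m)}$ be obtained from $\bar{\cB}_c^{(m)}$ as in Definition~\ref{def:sg}.

\begin{Theorem}\label{tm:quasi}
Theorems~\ref{tm:col} and~\ref{tm:main} and Corollary~\ref{cor:const} hold, with the same constants, for $\bar{\cB}_c^{(m)}$ and $\bar{\cB}_{sg}^{(m)}$. Here too, $d+1$ can be replaced by $\min\{d+1,3\}$.
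\end{Theorem}

\begin{proof}
Property~\eqref{prec} still holds. The pivot blocks of the steps in $D_l$ are not recorded by $\cZ$, and by Lemma~\ref{lem:ann}(i) leaving them out preserves the inequality~\eqref{energy}. So the proof of Theorem~\ref{tm:col} applies word for word. The rest follows as before, since Propositions~\ref{prop:ops} and~\ref{prop:three} concern arbitrary pivot sequences.
\end{proof}

\section{Convergence of more general block Jacobi-type methods}

The operator bound also controls processes whose transformations are only asymptotically orthogonal. We include the deduction of~\cite[Theorem~5.1]{HB17}, by the perturbation argument of~\cite{Har15,HB17}, to show that nothing more is needed for it. Let $A\neq0$ be symmetric and
\[
A^{(k+1)}=F_k^TA^{(k)}F_k,\quad k\geq0;\qquad A^{(0)}=A,
\]
where $F_k$ is a nonsingular elementary block matrix with pivot pair $(i,j)$ depending on $k$. Let $\widehat{A}^{(k+1)}$ be the pivot submatrix of $A^{(k+1)}$ at that pair. Assume the following.
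\begin{itemize}
\item[\textbf{A1}] The strategy is defined by some $\cO\in\bar{\cB}_{sg}^{(m)}$.
\item[\textbf{A2}] $F_k-U_k\to0$ for some orthogonal elementary block matrices $U_k$ with the same pivot pairs.
\item[\textbf{A3}] $\liminf_k\smin((F_k)_{ii})>0$.
\end{itemize}

\begin{Theorem}
Under \textbf{A1}--\textbf{A3}, we have $S(A^{(k)})/\|A^{(k)}\|_F\to0$ if and only if $S(\widehat{A}^{(k+1)})/\|A^{(k)}\|_F\to0$.
\end{Theorem}

\begin{proof}
Put $B_k=A^{(k)}/\|A^{(k)}\|_F$. By \textbf{A2}, $F_k^TB_kF_k=U_k^TB_kU_k+o(1)$. Hence $\|A^{(k+1)}\|_F/\|A^{(k)}\|_F\to1$ and $B_{k+1}=U_k^TB_kU_k+o(1)$. The first of these relations shows that the first condition of the theorem implies the second.

Assume the second condition, and put $X_k=\Omega(B_k)$. The block $(i,j)$ of $B_{k+1}$ tends to zero, so Lemma~\ref{lem:ann}(iv) gives
\begin{equation}\label{pert}
X_{k+1}=\cR_{ij}(U_k)X_k+o(1).
\end{equation}
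By \textbf{A2} and \textbf{A3}, there is $\gamma>0$ such that $U_k$ is a $\gamma$-transformation for all large $k$. If $p$ is the number of steps in $d+1$ sweeps, then Theorem~\ref{tm:quasi} yields
\[
\|X_{(t+1)p}\|_F\leq\sqrt{\eta}\,\|X_{tp}\|_F+o(1).
\]
As $\|X_k\|_F\leq1$ and $\eta<1$, taking upper limits gives $X_{tp}\to0$. Then $X_k\to0$ by~\eqref{pert}. Finally, each diagonal block of $B_k$ belonged to a pivot submatrix within the last $p$ steps. Its off-norm was $o(1)$ after the latest such step, and it has changed by $o(1)$ since. Thus $S(B_k)\to0$.
\end{proof}

\section{Conclusion and future work}

For generalized serial strategies and transformations with uniformly bounded cosines, the contraction of the off-norm comes from two facts. The annihilated blocks of a column-wise sweep define a block triangular contraction, and such a contraction is bounded below by the product of the smallest singular values of its diagonal blocks. One argument covers the cyclic and the quasi-cyclic case, and both the method and its operators.

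We do not know whether the three sweeps in Proposition~\ref{prop:three} can be reduced to two. Nothing is claimed for orderings outside the generalized serial class, where the map $\cZ$ need not be triangular.

\appendix

\section{Proofs omitted in the main text}

\subsection{Proof of Proposition~\ref{prop:diag}}

Let $L\subset\mathbb{R}^n$ be the finite set of vectors that list the eigenvalues of $A$ in some order. We measure distances in the maximum norm. By Weyl's perturbation theorem, the diagonal of any matrix $B$ orthogonally similar to $A$ is within $\sqrt2\,S(B)$ of $L$. For large $k$, the diagonal of $A^{(k)}$ thus has a unique nearest point $\lambda^{(k)}\in L$, at a distance tending to zero. It suffices to show that $\lambda^{(k)}$ is eventually constant.

In case (a), apply Weyl's theorem to the pivot submatrix. Up to $o(1)$, step $k$ acts on the diagonal by sorting its entries in the pivot positions. Sorting does not increase distances and maps the finite set $L$ into itself. So, for large $k$, $\lambda^{(k+1)}$ is obtained from $\lambda^{(k)}$ by that sorting. The sequence is then monotone in the lexicographic order, hence eventually constant.

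In case (b), no plane rotation within step $k$ increases the off-norm. Each one moves a diagonal element by at most the modulus of the annihilated element, hence by at most $S(A^{(k)})$. For large $k$ it therefore cannot change the nearest point of $L$, and $\lambda^{(k+1)}=\lambda^{(k)}$.\qed

\subsection{Proof of Proposition~\ref{prop:three}}

The argument uses a height function of the kind familiar from source-to-sink moves in oriented graphs~\cite{Pre86,Pro02}.

Reversal and relabeling carry admissible transpositions to admissible transpositions and shifts to shifts. So they can be performed first, and they do not change $\nu$. We may thus assume that only admissible transpositions and shifts occur.

Repeat $\cO'$ periodically in both directions, and regard the terms as distinct \emph{steps}. Let $e^+$ be the step one period after $e$, and let $W$ be one fixed period. Now carry out the operations leading to $\cO$. A transposition is made in all periods at once, while a shift only moves the boundaries between periods. The result is the periodic repetition of $\cO$, formed from the same steps. In it, $e^+$ still comes one period after $e$, and any two steps whose pairs intersect keep their original order.

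Number the periods of $\cO$ consecutively, and let $h(e)$ be the number of the period containing $e$. Suppose that $e,f\in W$ have intersecting pairs and that $e$ comes first. Then $f$ lies between $e$ and $e^+$ in both arrangements, so $|h(e)-h(f)|\leq1$. For arbitrary $e,f\in W$, some step of $W$ has a pair intersecting both of theirs, because $W$ contains every pair. Hence $h$ varies by at most $2$ on $W$, and $W$ lies within three consecutive periods of $\cO$.

Sort the steps of these three periods into their original order, by exchanging adjacent steps that are out of order. Such steps have disjoint pairs, so every exchange is admissible. Afterwards $W$ is a contiguous segment equal to $\cO'$. Lemma~\ref{lem:ann}(iii) and~\eqref{segment} now give $\nu(\cO^3)\leq\nu(\cO')$. Using this in place of Proposition~\ref{prop:ops} proves Theorem~\ref{tm:main} for three sweeps.\qed

\end{document}
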